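# Limits of Adaptive Trade-Offs in Off-Policy Control

Claude

*Autonomous unpublished manuscript*

## Abstract

C-trace (Rowland et al., 2020) mixes the behaviour policy into the target policy, and tunes the mixture coefficient $\alpha$ online to meet a target contraction rate $\Gamma$. It is known to converge for evaluation, but it is used for control. We show that the guarantee does not carry over, even with a lookup table and a fixed behaviour policy. For every discount $\gamma$ and target $0<\Gamma<\gamma$, we give a deterministic MDP with three non-terminal states on which control converges for each fixed $\alpha$, yet C-trace almost surely oscillates forever. This holds for step sizes proportional to $k^{-p}$ for the values and $k^{-q}$ for the mixture parameter, for all $1/2<p\le q<1$, so separating the timescales within this range does not help. We then determine the worst-case cost of adaptation in policy iteration, with exact evaluation and a constant adaptation step size $\beta\le1$. For $\Gamma\le\gamma^2$ and $\gamma$ close to $1$, this cost is a fraction $\Theta\big(\min\{1,\ \beta\min(\Gamma,\gamma-\Gamma)(1-\gamma)^{-3/2}\}\big)$ of the range of values.

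## 1 Introduction

Multi-step off-policy methods have to decide how much of each trajectory to trust. Retrace (Munos et al., 2016) shortens its traces wherever the target and behaviour policies disagree, which keeps its fixed point unbiased but can make it contract slowly. Rowland et al. (2020) buy back contraction by applying Retrace to a mixture $\alpha\pi+(1-\alpha)\mu$ of the target $\pi$ and the behaviour $\mu$. Their algorithm, C-trace, adjusts $\alpha$ by stochastic approximation until the contraction rate reaches a chosen level.

Their convergence theorem keeps $\pi$ fixed, whereas their Atari agents take $\pi$ to be greedy. This closes a loop: $\alpha$ changes the values, the values change the greedy policy, and the greedy policy changes the contraction rate that steers $\alpha$. Kozuno et al. (2021, Table 1) list the convergence of C-trace in control as unknown. Two questions follow. (i) Does the evaluation guarantee extend to control, at least if $\alpha$ moves on a slower timescale than the values? (ii) How much performance can adaptation itself cost?

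Our answer to question (i) is no. Two actions with identical effects, tried with different frequencies, are enough to make $\alpha$ sweep a fixed interval forever. The interval is the same for all power-law step sizes with exponents $1/2<p\le q<1$, and the greedy policy alternates between optimal and suboptimal.

We answer question (ii) for policy iteration with exact evaluation, by upper and lower bounds that match up to a constant when $\Gamma\le\gamma^2$, $\beta\le1$ and the horizon $H=1/(1-\gamma)$ is large. For targets $\Gamma=\gamma^n$ with $2\le n\le H$, the critical step size is of order $1/(n\sqrt H)$. Well below it, adaptation is nearly free on every MDP. Well above it, C-trace can permanently lose almost all of the available return, on an MDP where every fixed $\alpha$ not too close to $0$ is nearly optimal.

Section 2 gives the online counterexample and Section 3 the bounds for policy iteration. The behaviour policy is fixed throughout, and all proofs are in the appendix.

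### 1.1 Notation and preliminary definitions

We consider finite MDPs with rewards in $[0,1]$ and discount $\gamma\in(0,1)$. Action sets may depend on the state. A terminal state has one action, and its reward and value estimate are zero.

For a deterministic policy $\pi$, let $Q^\pi_\alpha$ be the action-value function of $\alpha\pi+(1-\alpha)\mu$. Let $V^\pi_\alpha$ be its state-value function multiplied by $1-\gamma$, so that $V^\pi_\alpha\in[0,1]$. We write $Q^*_\alpha$ and $V^*_\alpha$ for the maxima over $\pi$, and $V^\pi=V^\pi_1$. Greedy policies are deterministic, with ties broken arbitrarily.

Along a trajectory $(x_t,a_t,r_t)_{t\ge0}$, the Retrace coefficient for the mixture is $c_t=1$ if $a_t=\pi(x_t)$, and $c_t=1-\alpha$ otherwise. The contraction estimate of Rowland et al. (2020) is

$$\hat C=1-(1-\gamma)\sum_{t\ge0}\gamma^tc_1\cdots c_t=\sum_{t\ge1}\gamma^tc_1\cdots c_{t-1}(1-c_t)\in[0,\gamma].\tag{1}$$

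We write $C_\nu(\alpha,\pi)$ for its mean when $(x_0,a_0)\sim\nu$ and later actions follow $\mu$. The mixture coefficient is parametrised as $\alpha=\sigma(\phi)$, where $\sigma$ is the sigmoid. The target rate is $\Gamma\in(0,\gamma)$, and $\bar\Gamma=\min(\Gamma,\gamma-\Gamma)$.

**Definition 1.1.** At iteration $k\ge1$, **online C-trace control** takes $\pi_k$ greedy for $Q_k$, sets $\alpha_k=\sigma(\phi_k)$, and draws an independent trajectory from $\nu$ and $\mu$. For each $t$, it adds

$$\varepsilon_k\sum_{s\ge t}\gamma^{s-t}c_{t+1}\cdots c_s\Delta_s$$

to the entry $(x_t,a_t)$. Here $\Delta_s=r_s+\gamma\,\mathbb E_A[Q_k(x_{s+1},A)]-Q_k(x_s,a_s)$, with $A$ drawn from $\alpha_k\pi_k+(1-\alpha_k)\mu$. It also sets $\phi_{k+1}=\phi_k-\beta_k(\hat C_k-\Gamma)$.

With $\beta_k=\varepsilon_k$ and a fixed policy in place of $\pi_k$, this is the algorithm of Rowland et al. (2020, Theorem 3.5). The next definition combines their Algorithm 1 with the same rule for $\phi$, and removes all sampling error.

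**Definition 1.2.** In round $k$, **C-trace policy iteration** with step size $\beta$ takes $\pi_{k+1}$ greedy for $Q^{\pi_k}_{\alpha_k}$, and sets $\phi_{k+1}=\phi_k-\beta\,(C_\nu(\alpha_k,\pi_k)-\Gamma)$.

**Definition 1.3.** The **adaptation loss** of a run of policy iteration is

$$\mathcal L=\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\max_x\big[V^*_{\alpha_k}(x)-V^{\pi_{k+1}}(x)\big]^+ .$$

The benchmark is the best mixture at the current $\alpha_k$, so $\mathcal L$ does not charge for fixed-point bias. It is zero whenever $\alpha_k$ is constant.

## 2 Non-convergence of online C-trace

We describe the example and its mechanism before stating the result.

**The environment.** There are three non-terminal states and two actions.

| State | Action 1 | Action 2 | Probability of action 2 under $\mu$ |
|---|---|---|---|
| $o$ | move to $x$, reward $0$ | terminate, reward $R$ | $1/2$ |
| $x$ | move to $y$, reward $0$ | move to $y$, reward $0$ | $\delta$ (small) |
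| $y$ | terminate, reward $1$ | terminate, reward $0$ | $u$ |

A trajectory starts at $(o,2)$ with probability $\delta$. Otherwise it starts at $(o,1)$ with probability $\theta$, and at $x$, with an action drawn from $\mu$, with probability $1-\theta$.

Once action 1 is greedy at $y$, both actions at $x$ have the value

$$f(\phi)=\gamma\big(1-u(1-\alpha)\big),\qquad\alpha=\sigma(\phi).$$

If $w$ is the probability that $\mu$ takes the non-greedy action at $x$, the contraction rate is

$$(1-\delta)\,\gamma\alpha\,\big[\theta\big(w+\gamma u(1-\alpha w)\big)+(1-\theta)u\big].\tag{2}$$

Call this $C_+(\alpha)$ when action 1 is greedy ($w=\delta$), and $C_-(\alpha)$ when action 2 is greedy ($w=1-\delta$). Both functions have positive derivative, and $C_+<C_-$. They reach $\Gamma$ at points $\alpha_+>\alpha_-$.

**The feedback loop.** Both entries at $x$ chase the same target, but action 1 is updated more often. While $\alpha$ rises, the target rises and action 1 is ahead. The greedy policy then agrees with $\mu$ and traces are long, so C-trace raises $\alpha$ further, towards $\alpha_+$. While $\alpha$ falls, the stale entry for action 2 is the larger one. Traces are then cut, so C-trace lowers $\alpha$ further, towards $\alpha_-$. At each end the drift vanishes, and sampling noise eventually reverses the motion.

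Slowing the adaptation shrinks the gap between the two entries. The greedy policy, however, depends only on the sign of this gap.

**Theorem 2.1.** Let $0<\Gamma<\gamma<1$ and $\Gamma/\gamma<a<b<1$. There are parameters $\delta,\theta,u,R\in(0,1)$ with $\alpha_-<a$ and $\alpha_+>b$ for which the following holds. Take any initialisation and any step sizes

$$\varepsilon_k=\varepsilon_1k^{-p},\qquad\beta_k=\beta_1k^{-q},\qquad\tfrac12<p\le q<1,\quad\varepsilon_1\in(0,1],\quad\beta_1>0.$$

Then, almost surely:

1. If $\alpha$ is held fixed at any value in $[0,1]$, then $Q_k\to Q^*_\alpha$.
2. Under online C-trace control, the set of limit points of $\alpha_k$ is the whole interval $[\alpha_-,\alpha_+]$. The distinct functions $Q^*_{\alpha_-}$ and $Q^*_{\alpha_+}$ are both limit points of $Q_k$. The greedy policy is optimal infinitely often and suboptimal infinitely often.

One MDP serves for all of these step sizes. They include the equal step sizes of the evaluation theorem, as well as schedules with $\beta_k/\varepsilon_k\to0$. The behaviour policy has full support, and every state-action pair is visited with positive frequency. The exact tie at $x$ needs no tuning of rewards, since it comes from two actions having the same effect.

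The main difficulty in the proof is to exclude convergence by rapid switching between the two greedy policies, either inside the interval or at one of its ends.

## 3 How fast can $\alpha$ be adapted?

Oscillation need not be expensive if the learner keeps up with it. To measure how well it can keep up, we turn to policy iteration with exact evaluation.

### 3.1 An upper bound

**Proposition 3.1.** Let $(\alpha_k)$ be any sequence in $[0,1]$, let $\pi_{k+1}$ be greedy for $Q^{\pi_k}_{\alpha_k}$, and put $\vartheta_k=\arcsin\sqrt{\alpha_k}$. Then on every MDP,

$$\mathcal L\le2H^{3/2}\limsup_{n\to\infty}\frac1n\sum_{k=1}^n|\vartheta_{k+1}-\vartheta_k| .$$

In particular, C-trace policy iteration has $\mathcal L\le\min\{1,\ \beta\bar\Gamma H^{3/2}\}$.

A factor $\sqrt H$ comes from the sensitivity of values to $\alpha$, and a factor $H$ from the time policy iteration needs to repair a mistake. The bound might appear pessimistic, because it supposes that $\alpha$ moves at full speed forever and that every movement does the greatest possible harm. We next show that C-trace can bring this about unaided.

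### 3.2 A matching lower bound

**Theorem 3.2.** Let $0<\Gamma\le\gamma^2$ and $0<\beta\le1$. In each case below there is a deterministic MDP with $O(H^2)$ states and at most three actions, with a deterministic $\mu$ and a fully supported $\nu$, on which C-trace policy iteration behaves as stated from every initialisation.

1. If $H\ge H_0$, then $\mathcal L\ge c\min\{1,\ \beta\bar\Gamma H^{3/2}\}$. Here $c>0$ and $H_0$ are absolute constants.
2. If $\eta\in(0,1/2)$ and $\beta\bar\Gamma H^{3/2}\ge K(\eta)$, for a constant $K(\eta)$ depending only on $\eta$, then some state $x_\star$ satisfies
$$V^*_\alpha(x_\star)\ge1-\eta\quad\text{for all }\alpha\in[\eta,1],$$
while $\alpha_k\ge2/3$ and $V^{\pi_k}(x_\star)\le\eta$ for all large $k$.

In the second case, policy iteration with any fixed $\alpha\ge\eta$ reaches a policy worth at least $1-\eta$ at $x_\star$. This includes every value of $\alpha$ that C-trace uses late in the run, so the failure is caused by the movement of $\alpha$.

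The MDP has two components, which interact only through $\alpha$. Both are built from *ladders*: chains that policy iteration learns at one rung per round, but can forget in a single round.

**The clock.** One ladder is worth climbing only when $\alpha$ exceeds a threshold. Once it has been learnt, the greedy policy departs from $\mu$ at a heavily weighted state. This drives $\alpha$ back below the threshold and erases the ladder. The result is an oscillation with period of order $H$ and amplitude up to order $\beta\bar\Gamma H$.

**The trap.** A counter turns a change of order $H^{-1/2}$ in $\alpha$ into a constant change in value. Two further ladders, each too long to be learnt in one period, lie in series between $x_\star$ and a large reward. High values of the counter erase one of them, and low values erase the other.

## 4 Related work

The closest result is the evaluation guarantee of Rowland et al. (2020, Theorem 3.5), which our examples leave intact. Kozuno et al. (2021) prove that exact Peng's Q($\lambda$) with a fixed behaviour policy converges to $Q^*_{1-\lambda}$. Their mixture coefficient is constant, and they leave C-trace open. We know of no earlier non-convergence result or lower bound for C-trace.

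Oscillating greedy policies are familiar under function approximation (Gordon, 1996; Young and Sutton, 2020; Gopalan and Thoppe, 2022). The observation that unequal update frequencies can defeat a tabular method goes back to Bertsekas and Tsitsiklis (1996, Example 5.12), and was recently developed for Monte Carlo control by Chen (2026) and by Oliviers and Vinnicombe (2026). In those examples, value learning fails by itself. In ours it converges for every fixed $\alpha$, and the failure survives a separation of timescales. The two-timescale theorem of Borkar (1997) does not apply, because the drift of $\phi$ is discontinuous at the fast equilibrium. Our proof borrows the pattern of escape with constant probability from Pemantle (1990), and the averaging device of Polyak and Juditsky (1992).

Csáji and Monostori (2008) and Walton (2020) bound tracking errors when the environment or the policy changes over time. Theorem 3.2 concerns a stationary MDP, in which the algorithm generates the change itself. The score-function estimate behind Proposition 3.1 is standard in the analysis of policy gradients (see Yuan et al., 2022), and our ladders are a variant of the usual combination lock.

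## 5 Conclusion

With a fixed behaviour policy, the convergence guarantee for C-trace does not extend from evaluation to control. With exact evaluation, and under the conditions of Theorem 3.2, the worst-case cost of adaptation is of order $\min\{1,\beta\bar\Gamma H^{3/2}\}$.

Our results do not cover behaviour policies that track the greedy policy, as they do in the agents of Rowland et al. (2020). Theorem 2.1 also uses an exact tie, and excludes the boundary exponent $q=1$. Whether online C-trace converges in these remaining cases, and what replaces Proposition 3.1 for sampled updates, are natural next questions.

# Appendix

## A Proofs

### A.1 Proof of Theorem 2.1

**Choice of parameters.** Pick $\Gamma/\gamma<a'<a$ and $b<b'<1$, and first put $\delta=0$ in (2). The equation $C_+(b')=\Gamma$ gives

$$u(\theta)=\frac{\Gamma}{\gamma b'(1-\theta(1-\gamma))}.$$

Increase $\theta$ from $0$ until $\theta=1$ or $u(\theta)=1$. At the start, $u<1$ and $C_-(a')=\Gamma a'/b'<\Gamma$. At the end, $C_-(a')\ge\gamma a'>\Gamma$. Hence some $\theta,u\in(0,1)$ give $C_-(a')=C_+(b')=\Gamma$, and we fix these values.

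Let $J$ be a compact interval on which $\gamma\sigma(\phi)>\Gamma$, with $\sigma^{-1}(a')$ and $\sigma^{-1}(b')$ in its interior. For all small $\delta>0$, the roots $\alpha_\pm=\sigma(\phi_\pm)$ satisfy $\alpha_-<a$ and $\alpha_+>b$, and $\phi_\pm$ are interior to $J$. We impose two more smallness conditions on $\delta$ in (5), and neither involves the step sizes. Finally, take $R$ strictly between $\gamma f(\phi_-)$ and $\gamma f(\phi_+)$. From now on we regard $C_\pm$ as functions of $\phi$.

**Reduction to two variables.** Let $\mathcal F_k$ be the history before trajectory $k$. Let $I_k$ be the action this trajectory takes at $x$, with $I_k=0$ if it does not visit $x$. The $I_k$ are i.i.d., with

$$d_1=\mathbb P(I_k=1)=(1-\delta)^2,\qquad d_2=\mathbb P(I_k=2)=\delta(1-\delta).$$

Put $s_k=+1$ if $\pi_k(x)=1$, and $s_k=-1$ otherwise.

The iterates $Q_k$ are bounded, by induction over the three states. The error in each entry at $y$ is multiplied by $1-\varepsilon_k$ at each visit, so it is almost surely $\exp(-\Omega(k^{1-p}))$. Eventually, then, the mean of $\hat C_k$ given $\mathcal F_k$ is $C_{s_k}(\phi_k)$. The noise series in the update for $\phi$ converges, since $\sum\beta_k^2<\infty$. Outside any neighbourhood of $[\phi_-,\phi_+]$, both drifts point inwards and are bounded away from zero. So all limit points of $\phi_k$ lie in $[\phi_-,\phi_+]$.

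Call a time $k\ge2$ *regular* if $\phi_k\in J$ and both errors at $y$ are at most $k^{-10}$. Almost surely, all large times are regular. At a regular time, the update target at $x$ is $f(\phi_k)+O(k^{-10})$. Define

$$z_k=Q_k(x,1)-Q_k(x,2),\qquad e_k=f(\phi_k)-Q_k(x,2).$$

Then $s_kz_k\ge0$, and at regular times

$$z_{k+1}=z_k+\varepsilon_k(e_k-z_k)\mathbf 1\{I_k=1\}-\varepsilon_ke_k\mathbf 1\{I_k=2\},\tag{3}$$

$$e_{k+1}=e_k-\varepsilon_ke_k\mathbf 1\{I_k=2\}+f(\phi_{k+1})-f(\phi_k),\tag{4}$$

up to errors $O(k^{-10})$. From time $k$ onwards these errors sum to $O(k^{-9})=o(\varepsilon_k\beta_k)$. Every estimate below has room to absorb them, and we omit them from the notation. We also have $|f(\phi_{k+1})-f(\phi_k)|\le\beta_k/4$.

For a sign $s$ and an integer $m\ge1$, define the event

$$S^s_m(k)=\{sz_k\ge-m^2\varepsilon_k\beta_k,\ \ se_k\ge-m\beta_k\}.$$

In the next two lemmas, "large" means beyond a deterministic threshold, which may depend on the step sizes.

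**Lemma A.1.** There are an integer $L$ and a constant $c_0\in(0,1)$, independent of $\delta\le1/2$ and of the step sizes, with the following property. Let $k$ be large, $m\le k^{1/3}$ and $t=k+Lm$. On $S^s_m(k)$, with conditional probability at least $c_0^{Lm}$, either $[k,t]$ contains an irregular time, or $sz_t>0$ and $se_t\ge m\beta_t$.

*Proof.* At a regular time, the trajectory $(x,1),(y,1)$ has $\hat C=0$, and the trajectory $(x,1),(y,2)$ has $\hat C=\gamma\alpha_k>\Gamma$. Each has probability at least $c_0=(1-\theta)\min(u,1-u)/4$. Suppose that the one moving $\phi$ in direction $s$ occurs $Lm$ times in a row, and that all these times are regular.

By (4), $se_{k+j}\ge(cj-m)\beta_k$ for $j\le Lm$, where $c>0$ depends only on $J,\gamma,\Gamma,u$. By (3), $z_t=wz_k+\sum_{j<Lm}w_je_{k+j}$. Here $w\in[0,1]$, and $w_j\in[\varepsilon_k/2,\varepsilon_k]$ because $Lm\varepsilon_k\to0$. Therefore

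$$sz_t\ge\varepsilon_k\beta_k\big(cLm(Lm-1)/4-Lm^2-m^2\big).$$

Both conclusions follow when $L$ is large in terms of $c$. ∎

Call a window $[i,t)$ of length $n=t-i\ge1$ *sparse* if at most $n/4$ of its $I_j$ differ from $1$, and *crowded* if at least $(n-1)/4$ do. Call a time $\tau$ *clean* if every window starting at $\tau$ is sparse. Since $\mathbb P(I_j\ne1)\le2\delta$, a window of length $n$ is crowded with probability at most $\rho_n=2^n(2\delta)^{(n-1)/4}$. We take $\delta$ so small that

$$\sum_{n\ge1}2^n(2\delta)^{n/4}\le\frac14,\qquad\sum_{n\ge1}n\,c_0^{-4Ln}\rho_n<\infty.\tag{5}$$

Then $\rho_n$ decays geometrically, and $\tau$ is clean with probability at least $3/4$ given $\mathcal F_\tau$.

**Lemma A.2.** Let $\tau$ be large and clean. Suppose that every $j\in[\tau,t)$ is regular with $s_j=s$, and that $s_t=-s$. Then there is a crowded window $[i,t)\subseteq[\tau,t)$ such that, if its length $n$ is at most $t^{1/4}$:

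- (a) $se_t\le4n\beta_i$;
- (b) $S^{-s}_1(t)$ or $S^{-s}_{4n}(i)$ holds.

*Proof.* By symmetry take $s=+1$. Let $[i,t)$ be the shortest sparse window ending at $t$. It lies in $[\tau,t)$ because $\tau$ is clean, and it is crowded by minimality. Since $n\varepsilon_i=o(1)$, equation (4) gives

$$|e_j-(1-o(1))e_i|\le n\beta_i/4\qquad(i\le j\le t).\tag{6}$$

If $e_i>3n\beta_i$, then $e_j\in[0.9e_i,1.1e_i]$ throughout the window. Using (3), sparsity and $z_i\ge0$, we obtain

$$z_t\ge n\varepsilon_ie_i\big(\tfrac34\cdot0.8-\tfrac14\cdot1.1\big)>0,$$

which contradicts $s_t=-1$. So $e_i\le3n\beta_i$, and $e_j\le4n\beta_i$ for all $j\in[i,t]$. This proves (a).

If $S^-_1(t)$ fails, then $e_t>0$, because $z_t\le0$. Now (6) gives $e_j\ge-n\beta_i$ on the window. By (3), $0\ge z_t\ge z_i/2-4n^2\varepsilon_i\beta_i$. Thus $z_i\le8n^2\varepsilon_i\beta_i$, and $S^-_{4n}(i)$ holds. ∎

We use Lévy's zero-one law in the following form. If the conditional probability of an event given $\mathcal F_k$ is at least a fixed positive constant for infinitely many $k$, then the event occurs, up to a null set.

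**Step 1: the sign $s_k$ changes infinitely often.** Fix a large $K$, and let $T$ be the first time $k\ge K$ that is irregular or has $s_k=-1$. We show that $\mathbb P(T=\infty\mid\mathcal F_K)\le1/2$. The same argument works for the other sign, and the zero-one law then gives the claim.

Condition on $\mathcal F_K$, and put

$$D_j=\phi_j-\phi_+,\qquad G_j=f(\phi_j)-f(\phi_+),\qquad U^i_j=Q_j(x,i)-f(\phi_+).$$

Write $\|X_j\|^2=\mathbb E[X_j^2\mathbf 1\{j<T\}]$, and stop all martingales at $T$. Since $C_+'$ is bounded below on $J$,

$$\|D_{j+1}\|^2\le(1-c\beta_j)\|D_j\|^2+\beta_j^2$$

for some $c>0$. By convexity,

$$\|U^i_{j+1}\|^2\le(1-d_i\varepsilon_j)\|U^i_j\|^2+d_i\varepsilon_j\|G_j\|^2 .$$

As $p,q<1$, induction shows that $\|D_j\|$, $\|G_j\|$ and $\|U^i_j\|$ are all $O(\sqrt{\beta_j})$.

Let $\Lambda_j=U^2_j/d_2-U^1_j/d_1$. Then $\Lambda_{j+1}-\Lambda_j=\varepsilon_j(z_j+N_j)$, where $N_j$ is a martingale difference with $\|N_j\|=O(\sqrt{\beta_j})$. On $\{T=\infty\}$ we have $z_j\ge0$ for all $j\ge K$, and $\Lambda_j\to0$ in probability. Hence, on this event,

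$$\Lambda_k\le-\sum_{j\ge k}\varepsilon_jN_j.\tag{7}$$

The right side has $L^2$ norm $O(\sqrt{\beta_k}\,k^{1/2-p})$.

Take $n=\lceil\beta_k^{-1}\log k\rceil=o(k)$, and write $\mathsf A[X]=n^{-1/2}\sum_{j=k}^{k+n-1}X_j$. For the rest of this step, $o(1)$ denotes convergence to zero in probability on $\{T=\infty\}$ as $k\to\infty$. Since $p>1/2$, inequality (7) gives $\mathsf A[\Lambda]\le o(1)$.

We now compute $\mathsf A[\Lambda]$ in another way. Summation by parts, together with $\beta_j=O(\varepsilon_j)$, shows that

$$\mathsf A\big[(U^i_{j+1}-U^i_j)/\varepsilon_j\big]\quad\text{and}\quad\mathsf A\big[(D_{j+1}-D_j)/\beta_j\big]$$

have $L^2$ norm $O((n\beta_k)^{-1/2})\to0$ on $\{T=\infty\}$. Martingale differences of norm $O(\sqrt{\beta_j})$ contribute $o(1)$ to $\mathsf A$, and so do terms of size $O(D_j^2)$. The first average therefore yields

$$\mathsf A[U^i]=\mathsf A[G]+o(1)=f'(\phi_+)\mathsf A[D]+o(1).$$

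Let $\hat C^+_j$ be the estimate (1) on trajectory $j$, computed at $\alpha_+$ for the policy that always takes action 1. These variables are i.i.d., bounded and non-constant, with mean $\Gamma$. Before $T$, the difference $\hat C_j-\hat C_j^+$ equals $C_+'(\phi_+)D_j+O(D_j^2)$ plus a martingale difference of size $O(|D_j|)$. The second average thus yields

$$C_+'(\phi_+)\mathsf A[D]=\mathsf A[\Gamma-\hat C^+]+o(1).$$

As $d_2<d_1$, it follows that $\mathsf A[\Lambda]$ is a fixed positive multiple of $\mathsf A[\Gamma-\hat C^+]$, up to $o(1)$. So $\mathsf A[\Gamma-\hat C^+]\le o(1)$ on $\{T=\infty\}$. By the central limit theorem, this event has probability at most $1/2$.

**Step 2: for each sign $s$, the event $S^s_1(k)$ occurs infinitely often.** Fix a large $K$, and now let $T$ be the first time $k\ge K$ that is irregular or satisfies $S^s_1(k)$. It suffices to show that $T<\infty$ almost surely.

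For $i\ge K$ and $m\le i^{1/3}$, Lemma A.1 gives

$$c_0^{Lm}\,\mathbb P\big(i<T,\ S^s_m(i)\big)\le\mathbb P(i<T\le i+Lm).$$

The right side sums over $i$ to at most $Lm$. Consider the pairs $(i,n)$ for which $K\le i<T$, $4n\le i^{1/3}$, the event $S^s_{4n}(i)$ holds, and $[i,i+n)$ is crowded. Crowding is independent of $\mathcal F_i$, so the expected number of such pairs is at most

$$\sum_n4Ln\,c_0^{-4Ln}\rho_n<\infty.$$

On the other hand, Step 1 and the zero-one law give infinitely many clean times $\tau$ with $s_\tau=-s$, and each is followed by a change of sign. By Borel–Cantelli, for all large $t$, every crowded window ending at $t$ has length at most $t^{1/4}$. On $\{T=\infty\}$, Lemma A.2(b) therefore produces infinitely many of the pairs just counted. Hence $\mathbb P(T=\infty)=0$.

**Step 3: $\limsup\phi_k=\phi_+$ and $\liminf\phi_k=\phi_-$.** We prove the first equality; the second follows by reversing signs. Fix $\phi'<\phi_+$ and a large integer $M$. Suppose that $z_\tau>0$ and $e_\tau\ge M\beta_\tau$ at a large time $\tau$, and write $\varepsilon=\varepsilon_\tau$ and $\beta=\beta_\tau$. Let $T$ be the first time $t\ge\tau$ that is irregular, or has $\phi_t\ge\phi'$, or has $s_t=-1$, or equals $2\tau$.

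Before $T$, the increments of $f(\phi_j)$ have conditional mean at least $3c\beta$, for some $c>0$ independent of $M$ and $\tau$. Put

$$Y_{i,t}=f(\phi_t)-f(\phi_i)-c\beta(t-i),\qquad\bar e=c\beta/\varepsilon.$$

By (4), $e_{j+1}\ge\min(e_j,\bar e)+Y_{j,j+1}$. Iterating gives

$$e_t\ge\min\Big\{M\beta+Y_{\tau,t},\ \min_{\tau\le i<t}(\bar e+Y_{i,t})\Big\}\qquad(\tau\le t\le T).$$

Hoeffding's lemma and the maximal inequality for non-negative supermartingales give, for each $i\ge\tau$ and $h>0$,

$$\mathbb P\big(Y_{i,t}<c\beta(t-i)-h\beta\ \text{ for some }t\in[i,T]\ \big|\ \mathcal F_\tau\big)\le\exp(-ch).$$

Apply this with $h=M/2$ at $i=\tau$, and with $h=c/(2\varepsilon)$ at every $i\in[\tau,2\tau)$. Combine it with (5) and a union bound over crowded windows. For large $M$ and $\tau$, the following then hold together with conditional probability at least $1/2$:

- The time $\tau$ is clean.
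- For all $t\in[\tau,T]$, we have $Y_{\tau,t}\ge c\beta(t-\tau)-M\beta/2$ and
$$e_t\ge\beta\min\{M/2+c(t-\tau),\ c/(2\varepsilon)\}.$$
- Every crowded window $[i,t)\subseteq[\tau,2\tau)$ has length at most $\min\{\sqrt{M+t-\tau},\ \tau^{1/4}\}$.

On this event $s_T=-1$ is impossible. Indeed, Lemma A.2(a) would give $e_T\le4\beta\min\{\sqrt{M+T-\tau},\tau^{1/4}\}$, which contradicts the lower bound on $e_T$ when $M$ and $\tau$ are large. Also $T=2\tau$ is impossible, because $f$ is bounded and $\tau\beta_\tau\to\infty$. So $T$ is irregular or $\phi_T\ge\phi'$.

Since $S^+_1(k)\subseteq S^+_M(k)$, Lemma A.1 now shows the following. From any large $k$ at which $S_1^+(k)$ holds, the process later meets an irregular time or reaches $\phi'$ with conditional probability at least $c_0^{LM}/2$. By Step 2 and the zero-one law, this happens infinitely often. There are only finitely many irregular times, so $\limsup\phi_k\ge\phi'$, and $\phi'<\phi_+$ was arbitrary.

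**Step 4: values and policies.** The increments of $\phi_k$ vanish, so its limit points fill $[\phi_-,\phi_+]$.

Take times $k\to\infty$ along which $\phi_k\to\phi_+$. Fix $N$, and consider $j\in[k-2N/\varepsilon_k,k]$. The step sizes $\beta_j$ sum to $O(N)$ over this window. The noise series converges, and the drift of $\phi_j$ is at most $\Gamma-C_+(\phi_j)=O(|D_j|)$. Hence

$$-D_j\le o(1)+O\Big(\sum_{l=j}^{k-1}\beta_l|D_l|\Big),\qquad D_j\le o(1).$$

Gronwall's inequality, applied backwards in time, gives $\max_j|D_j|\to0$.

By Hoeffding's inequality and Borel–Cantelli, each state-action pair is eventually visited a positive fraction of the time in each half of the window. Throughout the second half, both entries at $x$ are therefore within $O(\exp(-c'N))+o(1)$ of $f(\phi_+)$, for some $c'>0$. The target for $(o,1)$ then differs from $\gamma f(\phi_+)$ by the same order, and so does $Q_k(o,1)$. The remaining entries converge to their rewards. As $N$ is arbitrary, $Q_k\to Q^*_{\alpha_+}$ along these times. The same argument applies at $\phi_-$, and with $\alpha$ held fixed it proves part 1.

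By the choice of $R$, the greedy action at $o$ is the optimal action 1 near $Q^*_{\alpha_+}$, and the suboptimal action 2 near $Q^*_{\alpha_-}$. ∎

### A.2 Proof of Proposition 3.1

Write $V^\pi_\alpha(x)=\mathbb E[r_N]$, where $N$ is independent of the trajectory and $\mathbb P(N=t)=(1-\gamma)\gamma^t$. Generate the mixture with independent Bernoulli($\alpha$) coins $\xi_t$, which choose between $\pi$ and $\mu$. Given $N$, the derivative in $\alpha$ is

$$\mathbb E\Big[\big(r_N-\tfrac12\big)\sum_{t=0}^N\frac{\xi_t-\alpha}{\alpha(1-\alpha)}\ \Big|\ N\Big].$$

By Cauchy–Schwarz, its magnitude is at most $\frac12\sqrt{(N+1)/(\alpha(1-\alpha))}$. Since $\mathbb E[N+1]=H$, each $V^\pi_\alpha(x)$ is $\sqrt H$-Lipschitz in $\vartheta=\arcsin\sqrt\alpha$. So is the maximum $V^*_\alpha(x)$.

For fixed $\alpha$, the greedy step is ordinary policy iteration in the MDP where the chosen action is replaced by a draw from $\mu$ with probability $1-\alpha$. It therefore reduces the distance to $V^*_\alpha$ by a factor $\gamma$. With $\ell_k=\|V^*_{\alpha_k}-V^{\pi_k}_{\alpha_k}\|_\infty$, we obtain

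$$\ell_{k+1}\le\gamma\ell_k+2\sqrt H\,|\vartheta_{k+1}-\vartheta_k|.$$

The policy improvement theorem gives $V^{\pi_{k+1}}\ge V^{\pi_k}_{\alpha_k}$, so the $k$th term in $\mathcal L$ is at most $\ell_k$. Averaging proves the first claim.

For C-trace, note that $d\vartheta/d\phi\le1/4$. In one round, $\vartheta$ can thus rise by at most $\beta\Gamma/4$ and fall by at most $\beta(\gamma-\Gamma)/4$. Its total rise and total fall differ by at most $2$. Its variation over $n$ rounds is therefore at most $2+n\beta\bar\Gamma/2$, which proves the second claim. ∎

### A.3 Proof of Theorem 3.2

Write $V_k=V^{\pi_k}_{\alpha_k}$. With our normalisation, an absorbing state with reward $w$ has value $w$. Define

$$g=\frac{\gamma\alpha}{1-\gamma+\gamma\alpha}.$$

Direct calculation gives

$$1-g\le\frac1{\alpha H},\qquad\frac{dg}{d\phi}=g(1-g)(1-\alpha),\qquad0\le\gamma-g\le\gamma(1-\gamma)\frac{1-\alpha}{\alpha}.$$

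For $\alpha\ge2/3$, it follows that $dg/d\phi\le1/(2H)$. Since $\Gamma\le\gamma^2$, it also follows that $g\ge\Gamma+\bar\Gamma/2$.

The construction has an integer parameter $d$ and a speed $\kappa>0$. Put

$$\phi^\circ=\log3-d\kappa/2,\qquad\alpha^\circ=\sigma(\phi^\circ),\qquad W=[\phi^\circ-\kappa H,\ \phi^\circ+\kappa H].$$

We choose $d$ and $\kappa$ at the end, subject to

$$15\le d\le H/40,\qquad\kappa\le\beta\bar\Gamma/4,\qquad\sigma\ge2/3\text{ on }W.\tag{8}$$

**Ladders.** A ladder with *base* $w$, *prize* state $y_0$ and *exit* state $E$ consists of rungs $y_1,\dots,y_n$. Rung $y_i$ has three actions, each with reward $w$: *wait* stays at $y_i$, *climb* moves to $y_{i-1}$, and *exit* moves to $E$. The behaviour policy waits. We call $y_n$ the *entrance*. The *progress* $j_k$ is the largest $j\ge0$ such that $\pi_k$ climbs at all of $y_1,\dots,y_j$.

**Lemma A.3.** Suppose that $V_k(E)>w$. Then $V_k(y_i)<V_k(E)$ for all $i>j_k$, the policy $\pi_{k+1}$ never waits, and:

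- (L1) $j_{k+1}\le j_k+1$.
- (L2) If $V_k(y_0)<V_k(E)$, then $j_{k+1}=0$.
- (L3) If $g(\alpha_k)^n(V_k(y_0)-w)>V_k(E)-w$, then $j_{k+1}=\min(j_k+1,n)$.

*Proof.* If $\pi_k$ moves from $y_i$ to $y'$, the Bellman equation for the mixture gives

$$V_k(y_i)-w=g(\alpha_k)\,(V_k(y')-w).$$

From any rung $y_i$ with $i>j_k$, the policy ends by exiting or waiting, which proves the first claim. The same identity shows that waiting is strictly worse than the better of the other two actions. So $\pi_{k+1}$ chooses at $y_i$ by comparing $V_k(y_{i-1})$ with $V_k(E)$, and (L1)–(L3) follow. ∎

**The clock.** Take a ladder of length $d$ and base $0$, whose exit is absorbing with a small reward $\zeta>0$. Its prize state has two actions with reward $0$. They lead to absorbing states with rewards $-\alpha^\circ$ and $1-\alpha^\circ$, and $\mu$ takes the first. From round 2 onwards, $V_k(y_0)=\gamma(\alpha_k-\alpha^\circ)$. Adding $\alpha^\circ$ to every reward in this component puts them in $[0,1]$, without changing any greedy choice.

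We modify the entrance $y_d$ by merging wait and exit into one self-loop with reward $\zeta$, which $\mu$ takes. The normalised action value of this loop is a convex combination of $\zeta$ and $\gamma V_k(y_{d-1})$, with positive weight on $\zeta$. The greedy choice at $y_d$ therefore compares $\gamma V_k(y_{d-1})$ with $\zeta$. As $g\le\gamma<1$, properties (L1)–(L3) remain valid. Moreover, if $\pi_{k+1}$ climbs at $y_d$, then $V_k(y_i)>\zeta$ for all $i<d$, so it climbs everywhere.

Call round $k\ge2$ *on* if $j_k=d$, and *off* otherwise. For small enough $\zeta$, properties (L2) and (L3) give

$$\phi_k\le\phi^\circ\ \Rightarrow\ j_{k+1}=0,\qquad\phi_k\ge\phi^\circ+\kappa\ \Rightarrow\ j_{k+1}=\min(j_k+1,d).\tag{9}$$

By (1), the contraction rate from $(y_1,\text{wait})$ is $g$. From the self-loop at $y_d$, it is $g$ in on rounds and $0$ in off rounds. From an absorbing state with one action, it is $0$. Give these three pairs the weights $w_1$, $w_2$ and $1-w_1-w_2$, where

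$$w_1\,g(\alpha^\circ)=\Gamma-2\kappa/\beta,\qquad(w_1+w_2)\,g(\alpha^\circ)=\Gamma+2\kappa/\beta.$$

By (8), this is a probability distribution. Obtain $\nu$ by mixing in, with weight $\kappa/2$, the uniform distribution on all pairs of the final MDP. This changes each update of $\phi$ by at most $\kappa/2$.

Before this mixing, the updated value of $\phi$ is non-decreasing in $\phi$, and the displacement is non-increasing in $\phi$. On $W$, the displacement is within $\kappa/2$ of $2\kappa$ in off rounds, and within $\kappa/2$ of $-2\kappa$ in on rounds. Consequently:

- (P1) In an off round with $\phi_k\le\max W$, we have $\phi_{k+1}\ge\phi_k+\kappa$.
- (P2) In an on round with $\phi_k\ge\min W$, we have $\phi_{k+1}\le\phi_k-\kappa$.
- (P3) For $h\in W$, if $\phi_k\le h$ then $\phi_{k+1}\le h+3\kappa$, and if $\phi_k\ge h$ then $\phi_{k+1}\ge h-3\kappa$.

**Lemma A.4.** From every initialisation, the following hold after finitely many rounds. We have $\phi_k\ge\phi^\circ-6\kappa$, and any $5d$ consecutive rounds include one with $\phi_k\le\phi^\circ$ and one with $\phi_k\ge\phi^\circ+d\kappa$.

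*Proof.* Call a maximal run of rounds with $\phi>\phi^\circ$ an *excursion*. After an off round of an excursion, $\phi\ge\phi^\circ+\kappa$ by (P1) or (P3). By (9), the clock thus turns on after at most $d+1$ rounds. By (P2) and (9), it then stays on, and $\phi$ falls by at least $\kappa$ per round until the excursion ends.

Let $l$ be the first round after an excursion. By (P3), $\phi_l\ge\phi^\circ-3\kappa$ and $\phi_{l+1}\ge\phi^\circ-6\kappa$. From round $l+1$ the clock is off, so by (P1) a new excursion begins by round $l+8$. The same upward movement produces a first excursion if $\phi$ starts below $\phi^\circ$.

Each later excursion starts at a round $k$ with $j_k=0$ and $\phi_k\le\phi^\circ+3\kappa$. It stays below $\phi^\circ+3(d+2)\kappa$, which lies in $W$. By (L1) it is off for at least $d$ rounds, so $\phi_{k+d}\ge\phi^\circ+d\kappa$. The next excursion starts within $(d+1)+3(d+2)+8\le5d$ rounds. The rounds $k-1$ and $k+d$, over successive excursions, are the ones required. ∎

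**The trap.** The counter is a layered component lasting $4d+1$ steps, with zero rewards. At each step, one action increments a count stored in the state, and the other, which $\mu$ takes, does not. It ends in an absorbing state with reward $1$ if the count is at least $3d+1$, and reward $0$ otherwise.

By backward induction over the layers, after $4d+1$ improvement steps the policy increments wherever the outcome is still undecided. The value of the counter's first state is then $F(\phi_k)$, where

$$F(\phi)=\gamma^{4d+1}\,\mathbb P\big(\mathrm{Bin}(4d+1,\sigma(\phi))\ge3d+1\big)=\gamma^{4d+1}\int_0^{\sigma(\phi)}\psi_d(t)\,dt.$$

Here $\psi_d(t)\propto(t^3(1-t))^d$ is a Beta density. By Stirling's formula,

$$t\mapsto d^{-1/2}\psi_d\big(\tfrac34+t/\sqrt d\big)\ \text{ converges locally uniformly to a centred Gaussian density.}\tag{10}$$

Put

$$f_0=F(\phi^\circ-7\kappa),\qquad f_1=F(\phi^\circ),\qquad f_2=F(\phi^\circ+(d-1)\kappa).$$

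Add two ladders, each with length $5d$ and base $f_0$:

- The *inner* ladder exits to the counter, and its prize is absorbing with reward $f_2$.
- The *outer* ladder exits to an absorbing state with reward $f_1$. Its prize is the entrance of the inner ladder, and its own entrance is $x_\star$.

By Lemma A.4, both exits eventually have value above $f_0$, so Lemma A.3 applies to both ladders.

Whenever $\phi_k\ge\phi^\circ+d\kappa$, the counter is worth more than $f_2$, and (L2) resets the inner ladder. By Lemma A.4 and (L1), its progress eventually stays below $5d$. Its entrance is then always worth less than $F(\phi_k)$.

Whenever $\phi_k\le\phi^\circ$, that entrance is therefore worth less than $f_1$, and (L2) resets the outer ladder. Its progress also eventually stays below $5d$, so from $x_\star$ the policy $\pi_k$ takes the outer exit. On the other hand, the policy that climbs both ladders is available at every $\alpha$. Hence, for all large $k$ and all $\alpha$,

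$$\alpha_k\ge\tfrac23,\qquad V^{\pi_k}(x_\star)\le f_1,\qquad V^*_\alpha(x_\star)\ge f_0+g(\alpha)^{10d}(f_2-f_0).\tag{11}$$

The MDP is deterministic, has at most three actions per state, and has $O(d^2)$ states.

**Part 1.** Take $d=\lfloor H/40\rfloor$ and $\kappa=\min\{\beta\bar\Gamma/4,\ d^{-3/2}\}$. Then $W$ lies within $O(d^{-1/2})$ of $\log3$, so (8) holds for large $H$. By (10), $F'$ lies between two absolute positive multiples of $\sqrt d$ on $W$. Also $g^{10d}\ge1-15d/H\ge1/2$ when $\alpha\ge2/3$. By (11),

$$\mathcal L\ge\tfrac12(f_2-f_0)-(f_1-f_0)\ge(c_1d-c_2)\,\kappa\sqrt d$$

for absolute constants $c_1,c_2>0$. For large $H$, this is at least $c\min\{1,\beta\bar\Gamma H^{3/2}\}$.

**Part 2.** Take $d=\lfloor\eta^2H/40\rfloor$ and $\kappa=\lambda d^{-3/2}$. By (10), we can choose $\lambda=\lambda(\eta)$ so that, for all large $H$,

$$f_1\le\eta,\qquad f_2\ge\gamma^{4d+1}(1-\eta/4)\ge1-\eta/2.$$

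The assumption $\beta\bar\Gamma H^{3/2}\ge K(\eta)$ forces $H\ge K(\eta)^{2/3}$. For large enough $K(\eta)$, it also gives $\kappa\le\beta\bar\Gamma/4$, and so (8) holds. Finally, $g(\alpha)^{10d}\ge1-10d/(\eta H)\ge1-\eta/4$ for $\alpha\ge\eta$. Substituting in (11) gives $V^*_\alpha(x_\star)\ge1-\eta$ and $V^{\pi_k}(x_\star)\le\eta$. ∎
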